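\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\er}{\mathrm{er}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\germ}{g_{\mathrm{erm}}}
\newcommand{\Epool}{\mathcal{E}_{\mathrm{pool}}}
\newcommand{\Eerm}{\mathcal{E}_{\mathrm{erm}}}

\begin{document}
\title{How Many Tasks Can a Pooled Prior Use?\\
Exact Transfer Error under Permuted Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A simple data-dependent prior for meta-learning is obtained by pooling examples from all training tasks and fitting one network by empirical risk minimization (ERM). When every task permutes the $k$ class labels at random, a pooled label is independent of its input, and it is not known what such a prior can learn. We determine its worst-case transfer error, including the constant. Suppose that $n=\alpha k$ tasks supply $r$ examples each and that the classes are defined by one of $e^K$ feature maps. For large $k$ and rich families of feature maps, the least error attainable from pooled data is asymptotic to $K/(rk\,g(\alpha))$. For $\alpha\ge1$ we have $g(\alpha)=\E[Z\log(Z/\alpha)]$, where $Z$ is Poisson with mean $\alpha$. Thus pooled data do reveal the classes, but they are never worth more than about $0.42k$ consistently labelled tasks. Beyond about $1.34k$ tasks, pooling more tasks makes the optimal error larger. We also find the exact error of the ERM prior for every $\alpha$. For $n\gg k$ it is $8K/(rk)$, which is four times the optimum and at least $1.69$ times its own value at $n=k$. A prior built from averaged Gibbs posteriors attains the optimum.
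\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{eta-learning} uses earlier tasks to reduce the number of examples that a new task requires. If the tasks share a representation, its cost is divided among them, so that more tasks are better \cite{baxter,aliak}. In practice the representation is often initialized by merging the data of all tasks and training a single network. How much of the benefit of many tasks survives this merging? Three lines of work bear on the question: \emph{PAC-Bayes meta-learning}, \emph{pooled training} and \emph{learning from noisy labels}.

In PAC-Bayes meta-learning the transferred knowledge is a prior. The framework is introduced in \cite{pentina} and applied to neural networks in \cite{amit}. Fast rates are obtained in \cite{guan,riou,zakerinia}. All these bounds concern learners that know which task each example came from. Liu, Lu, Yan and Zhang \cite{liu} add a first stage that does not use this knowledge. They set aside part of every task's sample and fit one prior to the union by ERM. One of their two test environments, taken from \cite{amit}, permutes the class labels in each task. This is a puzzling place for pooling, because permuting labels is the standard way to ensure that no single predictor fits several tasks \cite{yin}. Their procedure performs well there. However, its later stages use the task indices, so the experiment does not show what the pooled prior has learned.

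Pooled training has been analysed when the tasks agree on the meaning of the labels. In \cite{hanneke} all tasks share an optimal classifier. In \cite{wang} pre-training relies on global labels, which are inferred with the help of the task structure when they are missing. Neither analysis covers a pool of conflicting labels.

Once the permutations are fixed, the pooled labels can be regarded as noisy versions of the true classes \cite{angluin}. For finite hypothesis classes, \cite{bendavid} gives a mistake bound under binary noise. The work \cite{wu} shows that the Hellinger distance between the noisy label distributions controls the minimax risk up to a logarithmic factor. For clean binary labels, \cite{hks} bounds the error of the Bayes rule by its information gain. In our problem the noise matrix is random and unknown. It has no dominant diagonal, and it tends to pure noise as the pool grows. The growth of the sample and the decay of the signal turn out to cancel, so only exact constants can tell whether more tasks help or harm.

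This paper computes those constants. Its contributions are the following.
\begin{itemize}
\item The minimax transfer error of all pooled methods is determined as a function of the ratio of tasks to classes. The lower bound holds however many tasks are pooled (Theorem~\ref{thm:main}).
\item The worst-case error of the ERM prior is determined for every ratio. It is within a factor of four of the optimum, and this factor is reached when tasks are plentiful (Theorems~\ref{thm:finite} and \ref{thm:main}).
\item An averaged prior that attains the optimum is constructed. It satisfies a PAC-Bayes oracle inequality for arbitrary networks and data (Theorem~\ref{thm:avg}).
\item Both errors are shown to be smaller at a finite ratio of tasks to classes than at an infinite one, although each added task brings new data (Theorem~\ref{thm:shape}).
\end{itemize}
To our knowledge, neither the saturation at order $k$ tasks nor the subsequent deterioration has been observed before. The proofs adapt several classical arguments from information theory, which are credited where they are used.

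Section~\ref{sec:prelim} describes the model and the auxiliary inequalities. Section~\ref{sec:fixed} bounds the transfer error for fixed training tasks. Section~\ref{sec:random} treats random tasks and proves the main theorem. Section~\ref{sec:practical} discusses how many tasks to pool, and Section~\ref{sec:concl} concludes.

\section{Preliminaries: permuted labels and pooled priors}\label{sec:prelim}

Logarithms are natural, $D(\cdot\|\cdot)$ is the Kullback--Leibler divergence, $\chi^2(\rho\|\nu)=\sum_y(\rho(y)-\nu(y))^2/\nu(y)$, and $[k]=\{1,\dots,k\}$ with $k\ge2$.

\subsection{The environment}

An unknown base distribution $\cD$ generates an input $x$ and a class $c\in[k]$. A task is a uniformly random permutation $\pi$ of $[k]$, and its examples are the pairs $(x,\pi(c))$. Each of $n$ independent training tasks $\pi_1,\dots,\pi_n$ supplies $r$ examples. The \emph{pooled sample} $R=((x_t,y_t))_{t\le N}$ lists these $N=nr$ examples in uniformly random order, without task indices. A new task then supplies a sample $S$ of size $m$.

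A \emph{pooled method} is any rule that maps $(R,S)$ to a possibly randomized classifier. This covers every prior learned from $R$, followed by every base learner. The \emph{transfer error} $\er$ is the probability of misclassifying a fresh example of the new task, with everything averaged. We write $\er_{\boldsymbol\pi}$ for this probability conditional on $\pi_1,\dots,\pi_n$.

Let $\cF$ be a set of $L=e^K$ feature maps from inputs to $[k]$. Call $\cD$ \emph{realizable} if $c=f^*(x)$ almost surely for some $f^*\in\cF$. A \emph{head} is a stochastic $k\times k$ matrix $W$ with rows $W_1,\dots,W_k$. Pooled ERM with the cross-entropy loss returns
\begin{equation}\label{eq:erm}
(\hat f,\hat W)\in\arg\min_{f\in\cF,\,W}\ -\sum_{t=1}^N\log W_{f(x_t)}(y_t).
\end{equation}
The \emph{ERM prior} is uniform on the $k^k$ classifiers $\sigma\circ\hat f$, where $\sigma:[k]\to[k]$. It idealizes the first stage of \cite{liu}: the fitted features are kept and the last layer is left free. For both priors studied here, the base learner selects a classifier in the support of the prior with the least empirical error on $S$. The quantities to be determined are
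\[
\Epool=\sup_{\cF}\ \inf_{\text{pooled methods}}\ \sup_{\cD}\ \er,
\qquad
\Eerm=\sup_{\cF}\ \sup_{\cD}\ \er(\text{ERM prior}).
\]
The suprema range over all input spaces, all $\cF$ of size $e^K$ and all realizable $\cD$. Throughout,
\[
M_c(y)=\frac1n\#\{i:\pi_i(c)=y\},\qquad H=k^2\log(N+1),\qquad \Gamma=k\log(eN).
\]
The learner is not given the matrix $M$.

\subsection{Auxiliary inequalities}

We use twice the fact that $u\le v+w\sqrt u$ implies $\sqrt u\le\sqrt v+w$ for $u,v,w\ge0$. The first lemma is a version in expectation of the PAC-Bayes $\lambda$ and quadratic bounds \cite{thiemann,perez}.

\begin{lemma}\label{lem:base}
(Quadratic bound for a uniform prior). Let $\mathcal C$ be a set of at most $e^h$ randomized classifiers, determined by $R$. Let $v$ be the expected error on the new task of the best member of $\mathcal C$, and $u$ that of the empirical minimizer on $S$. Then $\sqrt u\le\sqrt v+\sqrt{2h/m}$. The same holds conditionally on $\pi_1,\dots,\pi_n$.
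\end{lemma}
\begin{IEEEproof}
A loss $\ell\in[0,1]$ satisfies $\E e^{-\lambda\ell}\le\exp(-\lambda(1-\lambda/2)\E\ell)$ for $\lambda>0$. Multiply over the sample, sum over $\mathcal C$ and apply Jensen's inequality. This gives $(1-\lambda/2)u\le v+h/(\lambda m)$. Optimizing $\lambda$ yields $u\le v+\sqrt{2uh/m}$.
\end{IEEEproof}

The second lemma is a standard variance bound.

\begin{lemma}\label{lem:var}
(Second moment of a log-likelihood ratio). If $\rho,\nu$ are distributions and $\ell=\log(\rho/\nu)\le b$ on the support of $\rho$, then $\E_\rho\ell^2\le(2+b)D(\rho\|\nu)$.
\end{lemma}
\begin{IEEEproof}
Necessarily $b\ge0$. For real $\ell$ we have $e^{-\ell}-1+\ell\ge\ell^2/(2+\max(\ell,0))$. Take expectations and use $\E_\rho e^{-\ell}\le1$.
\end{IEEEproof}

Even for fixed permutations the pooled sample is not i.i.d., because every task appears exactly $r$ times. Write $y_t=\pi_{i_t}(c_t)$. The pairs $(x_t,c_t)$ are i.i.d.\ from $\cD$ and independent of the hidden indices $(i_t)$. Let $M^{(t)}_c$ be the law of $\pi_{i_t}(c)$ given $i_1,\dots,i_{t-1}$. In the \emph{i.i.d.\ model}, each $y_t$ is instead drawn independently from $M_{c_t}$. Let $G$ be the divergence $D(\text{law of }R\,\|\,\text{its law in the i.i.d.\ model})$.

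\begin{lemma}\label{lem:urn}
(Comparison with the i.i.d.\ model). Fix $\pi_1,\dots,\pi_n$.

(a) We have $G\le\sum_{t}\E\,\chi^2(M^{(t)}_{c_t}\|M_{c_t})\le\Gamma$.

(b) Suppose that only $j$ classes occur and that classes $1$ and $2$ each have probability at least $u$. Suppose also that $\pi_i(1)$ and $\pi_i(2)$ have maximal correlation at most $1/2$ when $i$ is uniform on $[n]$. Then $G\le jk\log(2/u)$.
\end{lemma}
\begin{IEEEproof}
(a) This is the urn argument of \cite{stam}. The first inequality follows from the chain rule, convexity and $D\le\chi^2$. The number $M^{(t)}_c(y)$ is a mean of $N-t+1$ indicators sampled without replacement. Its expectation is $M_c(y)$ and its variance is at most $M_c(y)/(N-t+1)$. The $t$-th term is therefore at most $k/(N-t+1)$.

(b) We use the following result of Han and Niles-Weed \cite[Sec.~1.2]{han}. Let $P_1,\dots,P_N$ be distributions with average $\bar P$, and let the matrix $A_{tt'}=N^{-1}\int dP_t\,dP_{t'}/d\bar P$ have eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N\ge0$. If one independent draw is taken from each $P_t$ and the draws are randomly ordered, their law $\mathbb P$ satisfies $1+\chi^2(\mathbb P\|\bar P^{\otimes N})\le\prod_{t\ge2}(1-\lambda_t)^{-1}$.

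Here the list $(P_t)$ contains each task $r$ times. Hence $A=\sum_c\Pr(c)\,\Pi_c$, where $\Pi_c$ is the orthogonal projection of $\mathbb R^N$ onto the functions of $\pi_i(c)$. In particular $A$ has rank at most $jk$. The assumption on the correlation gives $\langle v,(\Pi_1+\Pi_2)v\rangle\le3/2$ for unit vectors $v\perp\one$. So $1-\lambda_2\ge u/2$, and the claim follows from $D\le\log(1+\chi^2)$.
\end{IEEEproof}

\section{Transfer bounds for fixed training tasks}\label{sec:fixed}

In this section $\pi_1,\dots,\pi_n$ are fixed, and all expectations are conditional on them.

\subsection{Information per mistake}

For $\beta\in(0,1)$ put $d_\beta(\rho,\nu)=1-\sum_y\rho(y)^\beta\nu(y)^{1-\beta}$. For a distribution $p$ on the classes define
\[
I(p)=\min_\nu\sum_cp_cD(M_c\|\nu),\qquad E_\beta(p)=\min_\nu\sum_cp_c\,d_\beta(M_c,\nu).
\]
The first minimum is attained at $\nu=\sum_cp_cM_c$ and is a mutual information. By H\"older's inequality the second is attained at $\nu\propto(\sum_cp_cM_c^\beta)^{1/\beta}$, and
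\begin{equation}\label{eq:gallager}
E_\beta(p)=1-\Big[\sum_y\Big(\sum_cp_cM_c(y)^\beta\Big)^{1/\beta}\Big]^\beta .
\end{equation}
This is a transform of Gallager's function \cite{gallager}. As minima of linear functions, both quantities are concave in $p$. Since $d_\beta$ is concave in $\beta$, so is $E_\beta(p)$. We identify a set $J\subseteq[k]$ with the uniform distribution on it, and put
\begin{equation}\label{eq:gamma}
\gamma=\gamma(M)=\min_{|J|\ge2}\frac{I(J)}{1-1/|J|},\qquad
\gamma_\beta=\min_{|J|\ge2}\frac{E_\beta(J)}{1-1/|J|}.
\end{equation}
The denominator is the error made by confusing the classes in $J$. If all tasks use the same labels, then $\gamma=\log4$. We therefore call $n\gamma/\log4$ the \emph{effective number of tasks}.

\begin{lemma}\label{lem:concave}
(Reduction to small uniform sets). (a) For every $p$, $E_\beta(p)\ge\gamma_\beta(1-\max_cp_c)$. (b) Restricting either minimum in \eqref{eq:gamma} to $|J|\le j_0$ increases it by a factor of at most $j_0/(j_0-1)$.
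\end{lemma}
\begin{IEEEproof}
Order the classes so that $p_1\ge p_2\ge\cdots$, and put $p_{k+1}=0$. Then $p$ is the mixture of the uniform distributions on $[j]$ with weights $\lambda_j=j(p_j-p_{j+1})$. Since $\sum_j\lambda_j(1-1/j)=1-p_1$, concavity proves (a). If $|J|>j_0$, the uniform distribution on $J$ is the average of those on its subsets $J'$ of size $j_0$. Thus $I(J)\ge\min_{J'}I(J')$, and likewise for $E_\beta$. This proves (b).
\end{IEEEproof}

\subsection{The ERM prior}

\begin{theorem}\label{thm:erm}
(Transfer bound for the ERM prior). If $\cD$ is realizable and $\gamma_\beta>0$, the ERM prior satisfies
\[
\sqrt{\er_{\boldsymbol\pi}}\le\sqrt{\frac{K+H}{N\gamma_\beta}}+\sqrt{\frac{2k\log k}{m}}.
\]
\end{theorem}
\begin{IEEEproof}
\textbf{Step 1:} We follow the usual exponential moment argument for maximum likelihood, as in \cite{zhang}. For each $f$, an optimal head is a normalized table of counts, with unused rows set to uniform. Such heads belong to a fixed set of size at most $e^H$. Put
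\[
\cL(f,W)=\prod_t\frac{W_{f(x_t)}(y_t)}{M_{c_t}(y_t)},\qquad d(f,W)=\E_{\cD}\,d_\beta(M_c,W_{f(x)}).
\]
Let $\rho_i$ be the mean of $(W_{f(x)}(y)/M_c(y))^{1-\beta}$ for an example of task $i$. The average of the $\rho_i$ is $1-d(f,W)$. By the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:moment}
\E\,\cL(f,W)^{1-\beta}=\prod_i\rho_i^r\le e^{-Nd(f,W)},\qquad\text{and similarly}\qquad\E\,\cL(f,W)\le1.
\end{equation}
Now $\cL(\hat f,\hat W)\ge\cL(f^*,M)=1$. Summing \eqref{eq:moment} over the candidates gives $\E e^{Nd(\hat f,\hat W)}\le e^{K+H}$, so $N\,\E\,d(\hat f,\hat W)\le K+H$.

\textbf{Step 2:} Apply Lemma~\ref{lem:concave}(a) to the law of $c$ given each value of $f(x)$. This gives $d(f,W)\ge\gamma_\beta\min_\sigma\Pr(\sigma(f(x))\ne c)$. Composing the best $\sigma$ with the new permutation gives a classifier in the support of the prior. Lemma~\ref{lem:base} completes the proof.
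\end{IEEEproof}

\subsection{The averaged prior}

A network $h$ maps each input to a distribution on $[k]$. Put $\Delta(h)=\E_{\cD}D(M_c\|h(x))$. For realizable $\cD$, this is the excess cross-entropy of $h$ on the pool. The next lemma converts $\Delta(h)$ into a classification error without inverting $M$. It is in the spirit of the substitution functions of \cite{vovk}. The idea of estimating the noisy label distribution and then decoding it is also used in \cite{wu}.

\begin{lemma}\label{lem:decode}
(Decoding a pooled predictor). Let $A$ be a stochastic matrix with $\gamma(A)>0$. For every distribution $\nu$ on $[k]$, the numbers $\phi^A_c(\nu)=\max\{0,\,1-D(A_c\|\nu)/\gamma(A)\}$ sum to at most one.
\end{lemma}
\begin{IEEEproof}
Let $J=\{c:\phi_c^A(\nu)>0\}$. The claim is clear if $|J|\le1$. Otherwise \eqref{eq:gamma}, applied to $A$, gives $\sum_{c\in J}D(A_c\|\nu)\ge(|J|-1)\gamma(A)$.
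\end{IEEEproof}

Spread the missing mass uniformly, so that $\phi^A(\nu)$ becomes a distribution. The randomized classifier $\phi^M\circ h$ then predicts $c$ with error at most $\Delta(h)/\gamma$. Since $M$ is unknown, we let the base learner choose the decoder. Let $\mathcal M$ be the set of stochastic matrices $A$ with entries in $n^{-1}\mathbb Z$ and $\gamma(A)>0$. Its size is at most $e^H$. Algorithm~\ref{alg} combines these decoders with the progressive mixture rule, for which see \cite{yang}.

\begin{algorithm}[h]
\caption{The averaged prior}\label{alg}
\begin{algorithmic}[1]
\Require The pooled sample $R$ and a data-free distribution $P$ on networks.
\For{$t=1,\dots,N$}
\State $Q_t(dh)\propto P(dh)\prod_{t'<t}h(x_{t'})(y_{t'})$ and $\nu_t(x)=\E_{h\sim Q_t}h(x)$
\EndFor
\State $\bar\nu=N^{-1}\sum_t\nu_t$
\State \Return the uniform distribution on $\{\phi^A\circ\bar\nu:A\in\mathcal M\}$
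\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:avg}
(PAC-Bayes oracle inequality for the averaged prior). Suppose that $\gamma>0$ and that all networks output probabilities of at least $p_{\min}>0$. For every base distribution $\cD$ and every distribution $Q$ on networks, the averaged prior satisfies
\[
\sqrt{\er_{\boldsymbol\pi}}\le\frac{\sqrt{K_Q}+\sqrt{\Gamma\,(2+\log(1/p_{\min}))}}{\sqrt{N\gamma}}+\sqrt{\frac{2H}m},
\qquad K_Q=N\,\E_{h\sim Q}\Delta(h)+D(Q\|P).
\]
For a finite $\cF$ there is a $P$ with $p_{\min}=1/(k(N+1))$ such that $\inf_QK_Q\le K+H+1$ for every realizable $\cD$.
\end{theorem}
\begin{IEEEproof}
\textbf{Step 1:} Put $\ell_t(y)=\log(M_{c_t}(y)/\nu_t(x_t)(y))$ and $b=\log(1/p_{\min})$. The product of the numbers $\nu_t(x_t)(y_t)$ is $\E_{h\sim P}\prod_th(x_t)(y_t)$. Changing the measure from $P$ to $Q$ gives
\[
\sum_t\ell_t(y_t)\le\E_{h\sim Q}\sum_t\log\frac{M_{c_t}(y_t)}{h(x_t)(y_t)}+D(Q\|P).
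\]
The right side has expectation $K_Q$.

\textbf{Step 2:} Condition on $(x_t,c_t)$ and on all earlier examples and hidden indices. Then $y_t$ has law $M^{(t)}_{c_t}$. Let $D_t=D(M_{c_t}\|\nu_t(x_t))$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:var}, the conditional mean of $\ell_t(y_t)$ is at least
\[
D_t-\big[(2+b)\,D_t\,\chi^2(M^{(t)}_{c_t}\|M_{c_t})\big]^{1/2}.
\]
Put $\Sigma=\sum_t\E D_t$. Summing over $t$ and using Lemma~\ref{lem:urn}(a) gives $\Sigma\le K_Q+\sqrt{(2+b)\Gamma\Sigma}$. Hence $\sqrt\Sigma\le\sqrt{K_Q}+\sqrt{(2+b)\Gamma}$.

\textbf{Step 3:} The pair $(x_t,c_t)$ is independent of $\nu_t$, so convexity gives $N\,\E\Delta(\bar\nu)\le\Sigma$. For the new task $\pi$, define $A\in\mathcal M$ by $A_{\pi(c)}=M_c$. Then $\phi^A\circ\bar\nu$ has error at most $\Delta(\bar\nu)/\gamma$. Lemma~\ref{lem:base} now gives the inequality.

For the last claim, let $P$ be uniform on the networks $x\mapsto(NA_{f(x)}+\one/k)/(N+1)$ with $f\in\cF$ and $A\in\mathcal M$. The network given by $(f^*,M)$ has $\Delta\le\log(1+1/N)$.
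\end{IEEEproof}

\subsection{A lower bound for all pooled methods}

Fix $2\le j\le k$ and $q\in(0,1]$. Let the input be a special point $o$ with probability $1-q$, and otherwise a uniform vector $(x^1,\dots,x^L)\in[j]^L$. Put $f_l(o)=1$ and $f_l(x)=x^l$, and let $\cF=\{f_1,\dots,f_L\}$. This instance does not depend on the permutations.

\begin{theorem}\label{thm:lower}
(Converse for pooled methods). Let $\eta\in(0,1)$ and suppose that $q\,(NI([j])+m\log j)\le(1-\eta)K$. If $f^*=f_l$ with $l$ uniform on $[L]$, every pooled method has
\[
\E_l\,\er_{\boldsymbol\pi}\ge q\Big(1-\frac1j-\sqrt\zeta\Big),\qquad\zeta=\frac{11(2+\log j)(G+1)}{\eta^2K}.
\]
\end{theorem}
\begin{IEEEproof}
Reveal the new permutation, so that $S$ carries the true classes.

\textbf{Step 1:} We first bound the probability of guessing $l$ in the i.i.d.\ model, by the method of \cite{arimoto}. Let $\mathbb Q_l$ be the law of $(R,S)$ in that model. Obtain $\mathbb Q_0$ from it by redrawing the labels of all inputs other than $o$. Those in $R$ are drawn from $j^{-1}\sum_{c\le j}M_c$, and those in $S$ uniformly from $[j]$. Then $\mathbb Q_0$ does not depend on $l$. For any guess $\hat l$ and any $s>0$, H\"older's inequality gives
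\[
\frac1L\sum_l\mathbb Q_l(\hat l=l)\le\Big[e^{-sK}\,\frac1L\sum_l\E_{\mathbb Q_l}\Big(\frac{d\mathbb Q_l}{d\mathbb Q_0}\Big)^s\Big]^{1/(1+s)}.
\]
Given that its input is not $o$, an example has log-likelihood ratio $\ell\le\log j$. Its mean is $I([j])$ in $R$ and $\log j$ in $S$. Take $s=\eta/(e(2+\log j))$. Then $e^{s\ell}\le1+s\ell+es^2\ell^2/2$, and Lemma~\ref{lem:var} gives $\E e^{s\ell}\le1+s(1+\eta/2)\E\ell$. The moment in the display is thus at most $\exp(s(1+\eta/2)(1-\eta)K)$. So the probability of a correct guess is at most $e^{-s\eta K/4}$.

\textbf{Step 2:} Every event $F$ satisfies $\mathbb P(F)\log(1/\mathbb Q(F))\le D(\mathbb P\|\mathbb Q)+\log2$. The value of $G$ is the same for all $l$. In the true model, the probability of a correct guess is therefore at most $4(G+1)/(s\eta K)\le\zeta$. If $w$ is the posterior distribution of $l$, this says that $\E\max_lw_l\le\zeta$.

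\textbf{Step 3:} The coordinates of a fresh input other than $o$ are independent. Given the data, the best probability of predicting its class is
\[
\E_x\max_c\sum_lw_l1\{x^l=c\}\le\frac1j+\Big[\sum_{c\le j}\operatorname{Var}_x\sum_lw_l1\{x^l=c\}\Big]^{1/2}\le\frac1j+\sqrt{\max_lw_l}.
\]
Jensen's inequality completes the proof.
\end{IEEEproof}

\section{Exact transfer error with random training tasks}\label{sec:random}

\subsection{A ceiling for every number of classes}

\begin{theorem}\label{thm:finite}
(Effective number of tasks). For all $n$ and $k$,
\[
\E\,\frac{n\gamma}{\log4}\le\frac k2\Big(1-\Big(1-\frac2k\Big)^n\Big)\le\min\Big(n,\frac k2\Big).
\]
Moreover, $\gamma_{1/2}\ge\gamma/4$ for every choice of permutations.
\end{theorem}
\begin{IEEEproof}
We use two known comparisons of divergences \cite{topsoe}. Let $F(u)=(1+u)\log(1+u)+(1-u)\log(1-u)$. Its power series gives $F(u)\le u^2\log4$. Comparing second derivatives gives $F(u)\le2-2\sqrt{1-u^2}$. For $c\ne c'$ put $u_y=(M_c(y)-M_{c'}(y))/(M_c(y)+M_{c'}(y))$, omitting the $y$ with zero denominator. Then
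\[
\gamma\le2I(\{c,c'\})=\frac12\sum_y(M_c(y)+M_{c'}(y))F(u_y).
\]
Given $n(M_c(y)+M_{c'}(y))=s>0$, the count $nM_c(y)$ is binomial with parameters $s$ and $1/2$, so $su_y^2$ has conditional mean one. The event $s>0$ has probability $1-(1-2/k)^n$. The first bound on $F$ now proves the first claim.

The second bound on $F$ gives $\gamma\le\|\sqrt{M_c}-\sqrt{M_{c'}}\|^2$. Also $d_{1/2}(\rho,\nu)=\frac12\|\sqrt\rho-\sqrt\nu\|^2$. Minimizing over all vectors in place of $\sqrt\nu$ yields
\[
E_{1/2}(J)\ge\frac1{4|J|^2}\sum_{c,c'\in J}\|\sqrt{M_c}-\sqrt{M_{c'}}\|^2\ge\frac\gamma4\Big(1-\frac1{|J|}\Big).
\]
\end{IEEEproof}

\subsection{The limit of many classes}

From now on $k\to\infty$ and $a=n/k\to\alpha\in(0,\infty]$. For finite $\alpha$, let $Z_1,Z_2,\dots$ be independent Poisson variables with mean $\alpha$. Write $\mu_\beta(b)=(j^{-1}\sum_cb_c^\beta)^{1/\beta}$ for the power mean of $b\in[0,\infty)^j$. For $j\ge2$ define
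\begin{align}
\psi(\alpha)&=\E\Big[Z_1\log\frac{Z_1}\alpha\Big],\qquad g_j(\alpha)=\frac{j\psi(\alpha)-\psi(j\alpha)}{j-1},\label{eq:gj}\\
e_j(\alpha,\beta)&=\frac{j\alpha}{j-1}\Big\{1-\Big[\frac{\E\,\mu_\beta(Z_1,\dots,Z_j)}\alpha\Big]^\beta\Big\}.\label{eq:ej}
\end{align}
Put $g_j(\infty)=1/2$ and $e_j(\infty,\beta)=\beta(1-\beta)/2$. Our two constants are
\begin{equation}\label{eq:g}
g(\alpha)=\inf_{j\ge2}g_j(\alpha),\qquad\germ(\alpha)=\sup_{0<\beta<1}\ \inf_{j\ge2}e_j(\alpha,\beta).
\end{equation}
We say that random variables \emph{converge rapidly} to a constant if each fixed deviation from it has probability $O(k^{-\kappa})$ for every $\kappa$.

\begin{lemma}\label{lem:columns}
(Column averages). Fix $j$. Let $\Phi:[0,\infty)^j\to[0,\infty)$ be continuous, homogeneous of degree one and twice continuously differentiable near $\one$, with $\Phi(\one)=0$. For $|J|=j$ put $B_y=(nM_c(y))_{c\in J}$ and $T_J=k^{-1}\sum_y\Phi(B_y)$. Let $T_*=\E\Phi(Z_1,\dots,Z_j)$ if $\alpha<\infty$, and $T_*=\frac12\operatorname{tr}\nabla^2\Phi(\one)$ otherwise. Then $\max_{|J|=j}|T_J-T_*|$ converges rapidly to zero.
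\end{lemma}
\begin{IEEEproof}
Constants $C$ do not depend on $n$ or $k$. Put $u(b)=(1+\|b-a\one\|)/\sqrt a$. If $b'$ is obtained by adding one to a coordinate of $b$, then
\begin{equation}\label{eq:incr}
\Phi(b)\le Cu(b)^2,\qquad|\Phi(b')-\Phi(b)|\le C\,\frac{u(b)+u(b)^3}{\sqrt a}.
\end{equation}
To see this, fix a small $\delta>0$. If $u(b)\le\delta\sqrt a$, use Taylor's formula at $\one$, where $\Phi$ has a minimum and so $\nabla\Phi=0$. Otherwise both left sides are at most $C(1+\|b\|)\le Cu(b)^2\le Cu(b)^3/\sqrt a$.

The coordinates of $B_y$ are binomial with mean $a$, and $a$ is bounded below. Hence every moment of $u(B_y)$ is bounded. The same holds when one task is removed. Restoring task $i$ changes $j$ columns, each in one coordinate, and these columns are chosen independently of the other tasks. By \eqref{eq:incr}, the resulting change in $T_J$ has $L^\kappa$ norm at most $C_\kappa/(k\sqrt a)$. The martingale differences $\delta_i$ obtained by revealing the tasks in turn have at most twice this norm. For $\kappa\ge2$, Burkholder's inequality \cite{burkholder} gives
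\[
\|T_J-\E T_J\|_\kappa\le C_\kappa\Big(\sum_i\|\delta_i\|_\kappa^2\Big)^{1/2}\le C_\kappa'\,k^{-1/2}.
\]
As $\kappa$ is arbitrary, Markov's inequality allows a union bound over the at most $k^j$ sets $J$.

Finally $\E T_J=\E\Phi(B_1)$, and $B_1$ consists of $j$ multinomial counts with cell probabilities $1/k$. For finite $\alpha$ it converges in law to $(Z_1,\dots,Z_j)$. For $\alpha=\infty$, the vector $(B_1-a\one)/\sqrt a$ converges to a standard Gaussian, and Taylor's formula applies to $\Phi(B_1)=a\Phi(B_1/a)$. In both cases \eqref{eq:incr} gives uniform integrability, so $\E T_J\to T_*$.
\end{IEEEproof}

\begin{lemma}\label{lem:limit}
(Limits of the information per mistake). The variables $a\gamma$ and $a\gamma_\beta$ converge rapidly to $g(\alpha)$ and $\inf_je_j(\alpha,\beta)$ respectively. Both limits are positive.
\end{lemma}
\begin{IEEEproof}
With $\Phi(b)=j^{-1}\sum_cb_c\log(b_c/\mu_1(b))$ we have $aI(J)=T_J$. With $\Phi=\mu_1-\mu_\beta$, formula \eqref{eq:gallager} gives $aE_\beta(J)=a(1-(1-T_J/a)^\beta)$. The quadratic terms of these two functions at $\one$ are $1/2$ and $(1-\beta)/2$ times $j^{-1}\sum_c(b_c-\mu_1(b))^2$. Lemma~\ref{lem:columns} therefore shows that
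\begin{equation}\label{eq:setlimits}
\frac{aI(J)}{1-1/j}\to g_j(\alpha),\qquad\frac{aE_\beta(J)}{1-1/j}\to e_j(\alpha,\beta)
\end{equation}
rapidly and uniformly over $|J|=j$. Apply Lemma~\ref{lem:concave}(b) and let $j_0$ grow. The choice $j_0=2$ shows that the limits are at least $g_2/2$ and $e_2/2$. These are positive because each $\Phi$ is positive off the diagonal.
\end{IEEEproof}

\subsection{The main theorem}

Put $\eps=K/(rk)$ and consider the following conditions, where $\gg$ means that the ratio tends to infinity:
\begin{align*}
\text{(A)}\quad&K\gg k\log(rk)\quad\text{and}\quad rk\gg m;\\
\text{(B)}\quad&K\gg k^2\log^2N,\quad m\eps\gg k^2\log N,\quad\text{and}\quad\eps\ge k^{-b}\ \text{for a fixed }b.
\end{align*}
They say that the features are more costly than the head, and that the new task is large enough to fit a head but too small to relearn the features. For example, both hold if $K$, $r$ and $m$ are of order $k^4$ and $n$ is polynomial in $k$. Condition (A) places no upper limit on $n$.

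\begin{theorem}\label{thm:main}
(Exact transfer error of pooled priors). Let $k\to\infty$, $n/k\to\alpha\in(0,\infty]$ and $\eps\to0$.

(i) Under (A), $\displaystyle\Epool\ge(1-o(1))\frac{K}{rk\,g(\alpha)}$.

(ii) Under (B), $\displaystyle\Epool\le(1+o(1))\frac{K}{rk\,g(\alpha)}$, and the averaged prior achieves this bound.

(iii) Under (B), $\displaystyle\Eerm=(1+o(1))\frac{K}{rk\,\germ(\alpha)}$.

In particular, if both conditions hold and $n/k\to\infty$, then $\Epool\sim2K/(rk)$ and $\Eerm\sim8K/(rk)$.
\end{theorem}
\begin{IEEEproof}
We omit the argument $\alpha$. Note that $N=rk\,a$.

\textbf{Step 1 (upper bounds):} Insert Lemma~\ref{lem:limit} into Theorems~\ref{thm:erm} and \ref{thm:avg}, with $\beta$ nearly optimal in \eqref{eq:g}. Under (B) we have $H=o(K)$, $\Gamma\log(kN)=o(K)$ and $(H+k\log k)/m=o(\eps)$. The exceptional permutations have probability $o(\eps)$. This proves (ii) and the upper bound in (iii).

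\textbf{Step 2 (proof of (i)):} Fix $j\ge2$ and $\eta\in(0,1/2)$. Use the instance of Theorem~\ref{thm:lower} with $q=(1-2\eta)\eps/((1-1/j)g_j)$. By \eqref{eq:setlimits} and (A), its hypothesis holds with probability tending to one.

We claim that $G=O(k\log(rk))$ with probability tending to one. For $n\le k^3$ this is Lemma~\ref{lem:urn}(a). For $n>k^3$, Chernoff's bound shows that, with probability tending to one, the frequencies of all $k(k-1)$ values of $(\pi_i(1),\pi_i(2))$ are within a factor $1\pm k^{-1/3}$ of their mean. The $\chi^2$ divergence of this joint distribution from the product of its marginals is then $o(1)$. This divergence bounds the squared maximal correlation. So Lemma~\ref{lem:urn}(b) applies with $u=q/j$, which proves the claim.

Thus $\zeta\to0$, and averaging over the permutations gives $\Epool\ge(1-2\eta-o(1))\eps/g_j$. Optimize over $j$ and let $\eta\to0$.

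\textbf{Step 3 (a hard instance for ERM):} Fix $\eta>0$ and $j_0$ with $j_0/(j_0-1)\le1+\eta$. By Lemma~\ref{lem:concave}(b), Lemma~\ref{lem:limit} and \eqref{eq:setlimits}, we have $\min_{j\le j_0}e_j(\beta)\le(1+\eta)\germ$ for all $\beta$. Each $e_j$ is a limit of concave functions of $\beta$ and so is concave. The minimax theorem gives weights $w_2,\dots,w_{j_0}\ge0$ with sum one such that
\[
\bar e(\beta):=\sum_jw_je_j(\beta)\le(1+\eta)\germ\qquad\text{for all }\beta\in(0,1).
\]
Each $e_j$ is positive and continuously differentiable, and tends to zero at both ends of $(0,1)$. For finite $\alpha$ this follows from \eqref{eq:ej} by dominated convergence, using $\mu_\beta\ge\min_cZ_c$ at the left end. We can therefore fix $\beta$ with $0<\bar e'(\beta)\le\eta\,\germ$.

Put $g_+=(1+3\eta)\germ$ and $q_j=\eps j_0w_j/((j-1)g_+)$. For large $k$ we have $2j_0\le k$ and $\sum_jq_j\le1/2$. Let the input be $(c,\xi_1,\dots,\xi_{L-1})$, with $c$ uniform on $[j_0]$ and the $\xi_l$ independent given $c$. For each $j$ with $\max(c,2)\le j\le j_0$, let $\xi_l=j_0+j$ with probability $q_j$. Otherwise let $\xi_l=c$. The family $\cF$ consists of $f^*(x)=c$ and the maps $f_l(x)=\xi_l$.

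The event $\xi_l=j_0+j$ has probability $jq_j/j_0$, and on it $c$ is uniform on $[j]$. Every classifier based on $f_l$ thus has error at least $\sum_j(j-1)q_j/j_0=\eps/g_+$. It remains to prove that $\hat f\ne f^*$ with probability tending to one.

\textbf{Step 4 (the likelihood of a wrong feature map):} Let $V_j$ attain the minimum in $E_\beta([j])$. With $B_y$ formed from $J=[j]$, this means
\[
V_j(y)=\frac{\mu_\beta(B_y)}{n\rho_j},\qquad\rho_j=\frac1n\sum_y\mu_\beta(B_y).
\]
Take a head $W$ with $W_c=M_c$ for $c\le j_0$ and $W_{j_0+j}=V_j$. Condition on the permutations and on all $(c_t,y_t)$. The variables $X_l=\log\cL(f_l,W)$ are then i.i.d. For $s\in(0,1)$ their logarithmic moment generating function is
\[
\Lambda(s)=\sum_t\log(1+u_t),\qquad u_t=\sum_{j\ge\max(c_t,2)}q_j\Big[\Big(\frac{V_j(y_t)}{M_{c_t}(y_t)}\Big)^s-1\Big]\ge-\frac12 .
\]
For $c\le j$, write $B_{yc}=nM_c(y)$. With sums restricted to $B_{yc}>0$,
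\begin{equation}\label{eq:chi}
\sum_y\frac{(V_j(y)-M_c(y))^2}{M_c(y)}\le\frac2{\rho_j^2}\Big[(1-\rho_j)^2+\frac1n\sum_y\frac{(\mu_\beta(B_y)-B_{yc})^2}{B_{yc}}\Big]=O_P(1/a).
\end{equation}
Indeed, Lemma~\ref{lem:columns} shows that $\rho_j$ has a positive limit and that $1-\rho_j=O_P(1/a)$. Each term of the last sum has bounded expectation by the Cauchy--Schwarz inequality, since $\E\|B_y-a\one\|^4=O(a^2)$ and $\E\max(B_{yc},1)^{-2}\le6\,\E[(B_{yc}+1)(B_{yc}+2)]^{-1}\le6/a^2$.

Let $\E_{\boldsymbol\pi}$ denote expectation given the permutations. From \eqref{eq:chi} and $|x^s-1|\le|x-1|$ we obtain $\sum_t\E_{\boldsymbol\pi}u_t^2=O_P(N\eps^2/a)=O_P(\eps K)$. Also $|\log(1+u_t)-u_t|\le u_t^2$. Sums over $t$ do not depend on the order of the examples, which are independent before shuffling. Markov's and Chebyshev's inequalities therefore give
\[
\frac{\Lambda(s)}K=\frac1K\sum_t\E_{\boldsymbol\pi}u_t+o_P(1)=-\frac{a}{g_+}\sum_j\frac{w_j}{j-1}\sum_{c\le j}d_{1-s}(M_c,V_j)+o_P(1).
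\]
Here $j^{-1}\sum_{c\le j}d_{1-s}(M_c,V_j)=1-\rho_j^{-s}(1-T_{[j]}/a)$, where $T_{[j]}$ is formed from $\Phi=\mu_1-\mu_{1-s}^{1-s}\mu_\beta^s$. By Lemma~\ref{lem:columns}, $\Lambda(s)/K$ converges in probability to a deterministic convex function $\lambda(s)$. The definition of $E_{1-s}$ and \eqref{eq:setlimits} give $\lambda(s)\le-\bar e(1-s)/g_+$, with equality at $s_0=1-\beta$. A convex function that is touched from above by a differentiable function is differentiable at the point of contact. Consequently
\begin{equation}\label{eq:rate}
z:=\lambda'(s_0)=\frac{\bar e'(\beta)}{g_+}>0,\qquad s_0z-\lambda(s_0)\le\frac{1+2\eta}{1+3\eta}<1.
\end{equation}

\textbf{Step 5 (a wrong feature map wins):} We use the standard tilting argument \cite[Sec.~2.3]{dembo}. Reweight the conditional law of $X_1$ by $e^{s_0X_1-\Lambda(s_0)}$. Fix $\theta\in(0,z/2)$. Chernoff's bound, with $\Lambda$ evaluated at $s_0\pm\delta$ for a small fixed $\delta$, shows that $|X_1/K-z|\le\theta$ has tilted probability tending to one. Undo the tilt and use \eqref{eq:rate}, with $\theta$ small. With probability tending to one,
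\[
\Pr\big(X_1\ge zK/2\ \big|\ \boldsymbol\pi,(c_t,y_t)_t\big)\ge\tfrac12e^{\Lambda(s_0)-s_0(z+\theta)K}\ge e^{-(1-\theta)K}.
\]
There are $e^K-1$ conditionally independent copies, so $\max_lX_l\ge zK/2$ with probability tending to one. On the other hand, \eqref{eq:moment} and a union bound give $\max_W\log\cL(f^*,W)\le H+zK/4$ with probability at least $1-e^{-zK/4}$. Since $H=o(K)$, with probability tending to one no minimizer in \eqref{eq:erm} uses $f^*$. Hence $\Eerm\ge(1-o(1))\eps/g_+$. Letting $\eta\to0$ proves (iii).
\end{IEEEproof}

\section{Practical consequences}\label{sec:practical}

\subsection{How many tasks should be pooled?}

With $K$, $r$ and $k$ held fixed, the two errors are inversely proportional to $g$ and $\germ$.

\begin{theorem}\label{thm:shape}
(More tasks can be worse). For $1\le\alpha<\infty$ we have $g(\alpha)=\psi(\alpha)$. The function $g$ attains its maximum at a finite $\alpha$, and it decreases strictly to $1/2$ on $[2,\infty)$. For every finite $\alpha$,
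\begin{equation}\label{eq:ermlow}
\germ(\alpha)\ge2\alpha\Big(1-\sqrt{1-\frac{\operatorname{Var}\sqrt{Z_1}}{2\alpha}}\Big).
\end{equation}
In particular, $g(1)>1.14\,g(\infty)$ and $\germ(1)>1.69\,\germ(\infty)$.
\end{theorem}
\begin{IEEEproof}
The bounds $0\le x\log(x/\alpha)-x+\alpha\le(x-\alpha)^2/\alpha$ and the central limit theorem give $0\le\psi\le1$ and $\psi(\alpha)\to1/2$ as $\alpha\to\infty$. Also $\psi(\alpha)/\alpha=\E\log(Z_1+1)-\log\alpha$, so $\psi(0+)=0$. We have
\[
\frac{d}{d\alpha}\E\log(Z_1+1)=\E\log\frac{Z_1+2}{Z_1+1}=\int_0^1e^{-\alpha u}\frac{u}{-\log(1-u)}\,du.
\]
Subtract $1/\alpha=\int_0^\infty e^{-\alpha u}du$ and integrate from $\alpha$ to infinity. This gives
\[
\psi(\alpha)=\alpha\int_0^\infty e^{-\alpha u}\omega(u)\,du,\qquad
\omega(u)=\begin{cases}\displaystyle\int_0^1\frac{1-(1-u)^t}u\,dt,&u<1,\\[6pt]1/u,&u\ge1.\end{cases}
\]
The function $\omega$ increases on $(0,1)$, because $1-(1-u)^t$ is convex in $u$, and it decreases afterwards. A Laplace transform has no more sign changes than the function transformed \cite[Part~V]{polya}. So $\psi-\theta$ changes sign at most twice for each $\theta>0$, and it starts negative. It follows that $\psi(\alpha_2)\ge\min(\psi(\alpha_1),\psi(\alpha_3))$ whenever $\alpha_1\le\alpha_2\le\alpha_3$.

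Summing the Poisson series gives $\psi(1)=0.5734\ldots>\psi(2)=0.5697\ldots$. Hence $\psi(\alpha')<\psi(1)$ for $\alpha'\ge2$, and then $\psi(\alpha)\ge\psi(\alpha')$ for $1\le\alpha\le\alpha'$. Taking $\alpha'=j\alpha$ shows that $g_j(\alpha)\ge\psi(\alpha)$ for $\alpha\ge1$. Since $g_j\to\psi$ as $j\to\infty$, we have $g\le\psi$ everywhere and $g=\psi$ on $[1,\infty)$. The decrease on $[2,\infty)$ is strict because $\psi$ is analytic. As $\psi(1)>1/2$, the function $\psi$ has a finite maximizer, and $g=\psi$ there by \eqref{eq:gj}.

For \eqref{eq:ermlow}, take $\beta=1/2$. Then $\E\mu_{1/2}(Z_1,\dots,Z_j)=\alpha-(1-1/j)\operatorname{Var}\sqrt{Z_1}$. By convexity of $x\mapsto1-\sqrt{1-x}$, the value $e_j(\alpha,1/2)$ is smallest at $j=2$. At $\alpha=1$ we have $\operatorname{Var}\sqrt{Z_1}=0.4021\ldots$, so $\germ(1)>0.212$, while $\germ(\infty)=1/8$.
\end{IEEEproof}

Extra data can do harm here because a pooled method cannot discard a task: it does not know which examples belong to it.

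\subsection{Numerical values}

Table~\ref{tab} evaluates the Poisson series; it does not report training experiments. Numerically, $g$ peaks near $\alpha=1.34$, where the pool is worth about $0.42k$ consistently labelled tasks.

\begin{table}[h]
\centering
\caption{Limiting constants, rounded to three decimals. Larger is better.}\label{tab}
\begin{tabular}{lccccc}
\toprule
Tasks per class, $\alpha$ & $1$ & $1.34$ & $2$ & $4$ & $\infty$\\
\midrule
Optimal pooled prior, $g(\alpha)$ & 0.573 & 0.580 & 0.570 & 0.532 & 0.500\\
Effective tasks per class, $g(\alpha)/\log4$ & 0.414 & 0.419 & 0.411 & 0.384 & 0.361\\
ERM prior, lower bound \eqref{eq:ermlow} on $\germ(\alpha)$ & 0.212 & 0.215 & 0.200 & 0.154 & 0.125 (exact)\\
\bottomrule
\end{tabular}
\end{table}

The comparisons in \cite{liu} use ten tasks and ten classes. The limit $\alpha=1$ suggests that this is close to the most favourable setting for a pooled prior, although Theorem~\ref{thm:main} makes no claim at $k=10$. Theorem~\ref{thm:finite} does apply there. It bounds the expected effective number of tasks by $4.47$ for $n=10$, and by $5$ for every $n$.

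The saturation is caused by the loss of the task indices. With the indices, one can select a feature map and $n$ permutations that fit all examples. If the feature map has error at least $u$ under every permutation of its outputs, such a candidate survives with probability at most $e^{-Nu}$. Summing over the candidates bounds the expected error, up to relabelling, by $K/(nr)+(\log k!)/r$. This is the familiar form of \cite{baxter}, in which the cost of the features keeps falling with $n$. A procedure that starts from a pooled prior can obtain this gain beyond order $k$ tasks only through its later stages.

\section{Conclusions and future work}\label{sec:concl}

We determined what a pooled data-dependent prior learns when labels are permuted. It recovers the classes from chance imbalances among the training permutations. The value of these imbalances saturates at order $k$ tasks and then declines. We obtained the exact worst-case constants for the optimal pooled prior and for the ERM prior. Their ratio is at most four, and equals four when tasks greatly outnumber classes.

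The exact constants concern finite realizable families, many classes and unrestricted class frequencies. The averaged prior is not computationally efficient in general. It would be useful to find the constants for particular architectures, and to treat $K=O(k^2)$, where estimating $M$ may be the main cost. Shuffled pixels pose a different problem, because there a single input can reveal its task.

\begin{thebibliography}{99}
\bibitem{baxter} J.~Baxter, ``A model of inductive bias learning,'' \emph{J. Artif. Intell. Res.}, vol.~12, 2000.
\bibitem{aliak} M.~Aliakbarpour, K.~Bairaktari, G.~Brown, A.~Smith, N.~Srebro, and J.~Ullman, ``Metalearning with very few samples per task,'' arXiv:2312.13978.
\bibitem{pentina} A.~Pentina and C.~H. Lampert, ``A PAC-Bayesian bound for lifelong learning,'' in \emph{Proc. ICML}, 2014.
\bibitem{amit} R.~Amit and R.~Meir, ``Meta-learning by adjusting priors based on extended PAC-Bayes theory,'' in \emph{Proc. ICML}, 2018.
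\bibitem{guan} J.~Guan and Z.~Lu, ``Fast-rate PAC-Bayesian generalization bounds for meta-learning,'' in \emph{Proc. ICML}, 2022.
\bibitem{riou} C.~Riou, P.~Alquier, and B.-E. Ch\'erief-Abdellatif, ``Bayes meets Bernstein at the meta level: an analysis of fast rates in meta-learning with PAC-Bayes,'' arXiv:2302.11709.
\bibitem{zakerinia} H.~Zakerinia and C.~H. Lampert, ``Fast rate bounds for multi-task and meta-learning with different sample sizes,'' in \emph{Proc. NeurIPS}, 2025.
\bibitem{liu} T.~Liu, J.~Lu, Z.~Yan, and G.~Zhang, ``PAC-Bayes bounds for meta-learning with data-dependent prior,'' arXiv:2102.03748.
\bibitem{yin} M.~Yin, G.~Tucker, M.~Zhou, S.~Levine, and C.~Finn, ``Meta-learning without memorization,'' in \emph{Proc. ICLR}, 2020.
\bibitem{hanneke} S.~Hanneke and S.~Kpotufe, ``A no-free-lunch theorem for multitask learning,'' \emph{Ann. Statist.}, vol.~50, 2022.
\bibitem{wang} R.~Wang, M.~Pontil, and C.~Ciliberto, ``The role of global labels in few-shot classification and how to infer them,'' in \emph{Proc. NeurIPS}, 2021.
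\bibitem{angluin} D.~Angluin and P.~Laird, ``Learning from noisy examples,'' \emph{Mach. Learn.}, vol.~2, 1988.
\bibitem{bendavid} S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz, ``Agnostic online learning,'' in \emph{Proc. COLT}, 2009.
\bibitem{wu} C.~Wu, A.~Grama, and W.~Szpankowski, ``Robust online classification: from estimation to denoising,'' arXiv:2309.01698.
\bibitem{hks} D.~Haussler, M.~Kearns, and R.~E. Schapire, ``Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension,'' \emph{Mach. Learn.}, vol.~14, 1994.
\bibitem{thiemann} N.~Thiemann, C.~Igel, O.~Wintenberger, and Y.~Seldin, ``A strongly quasiconvex PAC-Bayesian bound,'' in \emph{Proc. ALT}, 2017.
\bibitem{perez} M.~P\'erez-Ortiz, O.~Rivasplata, J.~Shawe-Taylor, and C.~Szepesv\'ari, ``Tighter risk certificates for neural networks,'' \emph{J. Mach. Learn. Res.}, vol.~22, 2021.
\bibitem{stam} A.~J. Stam, ``Distance between sampling with and without replacement,'' \emph{Statist. Neerlandica}, vol.~32, 1978.
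\bibitem{han} Y.~Han and J.~Niles-Weed, ``Approximate independence of permutation mixtures,'' arXiv:2408.09341, version of September 2024.
\bibitem{gallager} R.~G. Gallager, ``A simple derivation of the coding theorem and some applications,'' \emph{IEEE Trans. Inf. Theory}, vol.~11, 1965.
\bibitem{zhang} T.~Zhang, ``From $\epsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation,'' \emph{Ann. Statist.}, vol.~34, 2006.
\bibitem{vovk} V.~Vovk, ``Aggregating strategies,'' in \emph{Proc. COLT}, 1990.
\bibitem{yang} Y.~Yang and A.~Barron, ``Information-theoretic determination of minimax rates of convergence,'' \emph{Ann. Statist.}, vol.~27, 1999.
\bibitem{arimoto} S.~Arimoto, ``On the converse to the coding theorem for discrete memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, 1973.
\bibitem{topsoe} F.~Tops{\o}e, ``Some inequalities for information divergence and related measures of discrimination,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, 2000.
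\bibitem{burkholder} D.~L. Burkholder, ``Distribution function inequalities for martingales,'' \emph{Ann. Probab.}, vol.~1, 1973.
\bibitem{dembo} A.~Dembo and O.~Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd~ed. Springer, 1998.
\bibitem{polya} G.~P\'olya and G.~Szeg\H{o}, \emph{Problems and Theorems in Analysis II}. Springer, 1976.
\end{thebibliography}
\end{document}
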